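# Link Prediction from a Large Fringe and Few Core Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Recording the interactions of a core set of nodes also reveals a fringe of outside nodes. Benson and Kleinberg found that the fringe can help or hurt standard heuristics for predicting links in the core, and they asked how it is best used. We measure its value by the number of core training links still needed to come within $\varepsilon$ of the best predictor that divides the core into $k$ groups, in accuracy weighted by the core's relative density. The network may follow any bounded symmetric latent-type model in which the fringe represents the core's types up to a constant factor.

For each fixed even $t$ and a large enough core and fringe, we show that counting the common fringe neighbors of $t$-tuples reduces the requirement to $k^{4/t}\,\mathrm{poly}(1/\varepsilon)$ links, independent of the size of the core. No smaller exponent is compatible with polynomial dependence on $1/\varepsilon$. This lower bound holds for predictors given the expected counts up to order $t+1$, and for all predictors when the fringe is too sparse to contain nodes with $t+2$ links. With a sufficiently large fringe and small constant $\varepsilon$, the requirement is $\Theta(\log^2 k)$. Our predictors are not computationally efficient.

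## 1 Introduction

A network dataset usually extends past the population that it was meant to describe. A company's email logs mention outsiders, and the phone records of a study's participants mention people who were never recruited. Benson and Kleinberg [2] call the measured nodes the *core* and the others the *fringe*. We see links within the core and links from the core to the fringe, but no links within the fringe.

They studied how the fringe affects the prediction of links in the core. With the common neighbors and Jaccard scores, the best amount of fringe was sometimes all of it, sometimes none, and sometimes a well-connected part. They reproduced these behaviors in random graph models. Their results concern two particular scores, and so leave open the question that motivated them: how much does the fringe reveal about the core, and what must a predictor look at to find it?

**The present work: Replacing training links with fringe.** We ask how many training links inside the core are needed once the fringe is available. Our benchmark is the best predictor that sorts the core into $k$ groups and scores each pair of groups, with full knowledge of the link probabilities. We do not assume that the network has blocks, low rank, or any smoothness.

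There are two natural baselines. Without the fringe, estimating a $k$-block model on $n$ nodes takes on the order of $k^2+n\log k$ links [10, 14]. With a large fringe, one can cluster the core by its fringe neighbors [3, 4], which leaves $k^2$ link probabilities to be learned. The second baseline looks hard to beat, since the fringe never displays a link between two core nodes.

**How many links can the fringe replace?** In fact, almost all of the remaining links can be replaced. The answer depends on the size of the sets of core nodes whose common fringe neighbors we count.

| Size of the sets | Core links needed |
|---|---|
| 2 or 3 | $k^2$ |
| 4 or 5 | $k$ |
| 6 or 7 | $k^{2/3}$ |
| $t$ or $t+1$, with $t$ even | $k^{4/t}$ |
| unrestricted | $\log^2 k$ |

The upper bounds (Theorem 4 and Corollary 5) hide a polynomial in $1/\varepsilon$. They require a large core and fringe, and a fringe that contains nodes like those in the core. The matching lower bounds for fixed $t$ hold at $\varepsilon$ of order $1/\sqrt{\log k}$ (Theorem 8). At constant $\varepsilon$, we prove the weaker lower bound $k^{4/(t+2)}$ and show that the last row is tight (Theorem 7). The graph may be sparse, but the guarantees are informative only when the largest link probability is a moderate multiple of the average in the core.

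The table also describes what *any* algorithm can do with a sparse fringe. Once each core node has many fringe neighbors that it shares with other core nodes, the exponent is set by the number of links of the best-connected fringe nodes (Theorem 9). This gives a precise form to the observation in [2] that well-connected fringe nodes are the valuable ones.

The proof has two main ideas. Counts of order $t$ confine the average link profile of every large group of core nodes to a known set, whose members take about $k^{2/t}$ bits to name. Because links are undirected, naming about $k^{2/t}$ of these profiles then determines the rest. The product is $k^{4/t}$ bits, and the core links only have to supply these.

## 2 Prediction in general networks

**Networks with core-fringe structure.** A *network* consists of a measurable space $\Omega$ of types, a symmetric measurable function $W:\Omega^2\to[0,1]$, and distributions $P,Q$ on $\Omega$. The core nodes have types $x_1,\dots,x_n\sim P$, and the fringe nodes have types $y_1,\dots,y_N\sim Q$. All types are independent and hidden. We assume that
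$$P\le\Lambda Q$$
for some $\Lambda\ge1$. If the core is a random sample of the population, then $\Lambda=1$. If it is drawn from a subpopulation of mass $1/\Lambda$, the assumption holds with that $\Lambda$.

Given the types, the training links are independent. Core node $i$ links to fringe node $f$ with probability $\varphi W(x_i,y_f)$. Core nodes $i<j$ link with probability $\rho\Theta_{ij}$, where $\Theta_{ij}=W(x_i,x_j)$. Here $0<\rho,\varphi\le1$, and $\rho<\varphi$ corresponds to withholding core links from training. We write $A$ for the adjacency matrix and set
$$m=\rho n^2/2,\qquad \Delta=\varphi n .$$
Thus $m$ bounds the expected number of core training links, and $\Delta$ bounds the expected degree of a fringe node. Predictors know the numerical parameters, but not $W$, $P$, or $Q$.

**Notation.** Inner products and $L^p$ norms of vectors, matrices, and tensors indexed by core nodes are *averages* over the entries. The letters $C,c$ denote positive absolute constants, and $C_t,c_t$ may depend on $t$.

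We identify a partition $\Pi$ of the core with the matrix that averages over its classes. A matrix $S$ is *$k$-group* if $S=\Pi S\Gamma$ for partitions $\Pi,\Gamma$ with at most $k$ classes each. Maximizing over such partitions, define
$$\|M\|_{[k]}=\max_{\Pi,\Gamma}\|\Pi M\Gamma\|_2 .$$
Then $|\langle M,S\rangle|\le\|M\|_{[k]}$ for every $k$-group $S$ with entries in $[-1,1]$.

**Evaluating link prediction.** Following [2], a score matrix $s$ is tested on a positive pair $e$ and a negative pair $e'$. We draw $e\in[n]^2$ with probability proportional to $\Theta_e$. We draw $e'$ uniformly, since almost every pair in a sparse graph is a non-link. The *accuracy* of $s$ is the probability that $s(e)>s(e')$, with ties counting one half.

Let $\theta$ be the mean entry of $\Theta$, and let $r_s(e)=\mathbb E_{e'}\,\mathrm{sgn}(s(e)-s(e'))$. The accuracy equals $\frac12+\langle\Theta,r_s\rangle/(2\theta)$. The *regret* of a score $\hat s$ is $\theta$ times its shortfall in accuracy from the best $k$-group score:
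$$\mathrm{Reg}_k(\hat s)=\tfrac12\Big(\max_{s\ k\text{-group}}\langle\Theta,r_s\rangle-\langle\Theta,r_{\hat s}\rangle\Big)\le 1 .$$
If $s$ is $k$-group, then so is $r_s$. Hence, if $\hat s$ maximizes $\langle\hat\Theta,r_s\rangle$ over $k$-group scores for some estimate $\hat\Theta$, then
$$\mathrm{Reg}_k(\hat s)\le\|\hat\Theta-\Theta\|_{[k]}. \tag{1}$$
We therefore aim to estimate $\Theta$ in this norm. Throughout, $k\ge2$ and $t\ge2$ is even.

### 2.1 From counts to moments

The *profile* of a type $y$ is the vector $w(y)=(W(x_i,y))_{i\le n}$. The columns of $\Theta$ are the profiles of the core nodes. Define
$$T_Q=\mathbb E_{y\sim Q}\,w(y)^{\otimes t},\qquad T_P=\mathbb E_{y\sim P}\,w(y)^{\otimes t},\qquad T_{\rm core}=\frac1n\sum_j w(x_j)^{\otimes t}.$$
For distinct $i_1,\dots,i_t$, let $\hat T(i_1,\dots,i_t)$ be their number of common fringe neighbors divided by $N\varphi^t$. Set the other entries of $\hat T$ to zero. We compare tensors in the norm
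$$\|T\|_\square=\max_{v_1,\dots,v_t\in[-1,1]^n}\langle T,v_1\otimes\cdots\otimes v_t\rangle\le\|T\|_1 .$$

**Lemma 1 (Moment estimation).**

*(a) Condition on the core types and fix a partition $\Pi$ with $\ell$ classes. Then*
$$\mathbb E\|\Pi^{\otimes t}(\hat T-T_Q)\|_\square\le\frac{t^2}{2n}+\sqrt{\frac{6t\ell(1+t/\Delta)^t}{N}} .$$

*(b) $\mathbb E\|T_{\rm core}-T_P\|_\square\le t/n+1/(2\sqrt n)$.*

*Proof.* (a) The tensors $\mathbb E\hat T$ and $T_Q$ agree on tuples of distinct indices. The other tuples form a fraction at most $t^2/(2n)$, which gives the first term.

By multilinearity, it remains to bound the maximum of $\langle\hat T-\mathbb E\hat T,v_1\otimes\cdots\otimes v_t\rangle$ over the $2^{t\ell}$ tuples of sign vectors that are constant on the classes of $\Pi$. Each $\langle\hat T,v_1\otimes\cdots\otimes v_t\rangle$ is an average of $N$ independent terms, one per fringe node. A node of degree $d$ contributes at most $(d)_t/\Delta^t$ in absolute value, where $(d)_t$ is the falling factorial. Since $\mathbb E(d)_j\le\Delta^j$,
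$$\mathbb E\,(d)_t^2=\sum_{j=0}^t\binom tj^2 j!\;\mathbb E(d)_{2t-j}\le\Delta^{2t}(1+t/\Delta)^t .$$
Symmetrization and the maximal inequality for Rademacher sums bound the expected maximum by $2\sqrt{2t\ell\log2}\,\sqrt{(1+t/\Delta)^t/N}$.

(b) Fix a tuple of indices and condition on their types. The corresponding entry of $T_{\rm core}$ averages $n$ terms in $[0,1]$. All but at most $t$ of them are independent and have the entry of $T_P$ as their mean. This proves the bound for each entry, and hence for $\|\cdot\|_1$. ∎

### 2.2 From moments to a dictionary

We say that a finite set $D\subseteq[-1,1]^n$ *$\gamma$-covers* a matrix $M$ if the following holds for every $J\subseteq[n]$ with $|J|\ge\gamma n/k$. The mean of the columns indexed by $J$ and the mean of the rows indexed by $J$ are each within $L^1$ distance $\gamma$ of $D$.

**Lemma 2 (Small dictionary).** *Let $0<\eta<1$ and $\delta=\eta^{t+1}/(3\Lambda k)$. From any tensor $\tilde T$ one can construct $D_0\subseteq[0,1]^n$ with*
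$$\log|D_0|\le Ct(\Lambda k)^{2/t}\eta^{-3}$$
*such that $D_0$ $2\eta$-covers $\Theta$ whenever*
$$\|\tilde T-T_Q\|_\square\le\delta\quad\text{and}\quad\|T_{\rm core}-T_P\|_\square\le\delta. \tag{2}$$

*Proof.* Choose a distribution $\nu$ on $[0,1]^n$ whose $t$th moment tensor is closest to $\tilde T$ in $\|\cdot\|_\square$. Define
$$h(v)=\big(\mathbb E_{w\sim\nu}\langle w,v\rangle^t\big)^{1/t},\qquad R=(\Lambda k/\eta)^{1/t},$$
$$K=\{u\in\mathbb R^n:\langle u,v\rangle\le Rh(v)\text{ for all }v\in\mathbb R^n\}.$$
Since $h$ is a seminorm, $K$ is compact and convex, with support function $Rh$.

Let $g$ have independent $\mathcal N(0,n)$ entries, so that $\langle u,g\rangle\sim\mathcal N(0,\|u\|_2^2)$. By Jensen's inequality,
$$\mathbb E\sup_{u\in K}\langle u,g\rangle=R\,\mathbb Eh(g)\le R\big(\mathbb E_w\mathbb E_g\langle w,g\rangle^t\big)^{1/t}\le R\sqrt t .$$
Sudakov's inequality [18] states that $K$ has an $\eta$-net in $L^2$ whose log-size is at most $C(\mathbb E\sup_K\langle u,g\rangle)^2/\eta^2$. Let $D_0$ be this net with its entries clipped to $[0,1]$. It has the stated size.

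Now assume (2). The moment tensor of $\nu$ is within $2\delta$ of $T_Q$. Since $t$ is even and $P\le\Lambda Q$, every $v\in[-1,1]^n$ satisfies
$$\langle T_{\rm core},v^{\otimes t}\rangle\le\Lambda\langle T_Q,v^{\otimes t}\rangle+\delta\le\Lambda h(v)^t+3\Lambda\delta .$$
Let $\mu$ be the mean of a set of at least $\eta n/k$ columns of $\Theta$. By convexity,
$$\langle\mu,v\rangle^t\le\frac k\eta\langle T_{\rm core},v^{\otimes t}\rangle\le R^th(v)^t+\eta^t .$$
The minimax theorem then gives
$$\min_{u\in K}\|\mu-u\|_1=\max_{v\in[-1,1]^n}\big(\langle\mu,v\rangle-Rh(v)\big)\le\eta .$$
So $\mu$ is within $2\eta$ of the net in $L^1$, and clipping does not increase this distance. The same holds for rows because $\Theta$ is symmetric. ∎

The lemma never identifies the groups, and the moments need not determine them. It uses only the fact that a large group must contribute visibly to every even moment.

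### 2.3 From a dictionary to a short list

Naming a dictionary word for each of $k$ groups takes $k\log|D|$ bits, and naming the groups takes $n\log k$ more. The next lemma removes both costs.

**Lemma 3 (Short list).** *Let $D\subseteq[-1,1]^n$ be finite, let $0<\gamma\le1$, and let $b=\log(2\max\{k,|D|\})$. There is a family $\mathcal F(D)$ of at most $\exp(12b^2/\gamma^2)$ $k$-group matrices with entries in $[-1,1]$, depending only on $D,k,\gamma$, with the following property. If $D$ $\gamma$-covers $M\in[-1,1]^{n\times n}$, then some $S\in\mathcal F(D)$ satisfies*
$$\|M\|_2^2-\|M-S\|_2^2\ge\|M\|_{[k]}^2-50\gamma .$$

*Proof.* All partitions in this proof have at most $k$ classes. Put $p=\lceil2b/\gamma^2\rceil$.

Fix a partition $\Gamma$, and let $\mu_j$ be column $j$ of $M\Gamma$. Classes smaller than $\gamma n/k$ contain at most $\gamma n$ indices in total. The average $L^1$ distance from $\mu_j$ to $D$ is therefore at most $3\gamma$. The same is true of the rows of $\Pi M$ for any $\Pi$. Draw *anchors* $j_1,\dots,j_p$ uniformly and independently from $[n]$, and let $u_l\in D$ be closest to $\mu_{j_l}$. Then
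$$\mathbb E\|u_l-\mu_{j_l}\|_1\le3\gamma. \tag{3}$$

*Step 1: Finding the partitions.* For each $u\in D^p$, fix a partition $\Pi(u)$ that maximizes $\frac1p\sum_l\|\Pi u_l\|_2^2$. Let $\mathcal P$ be the set of these partitions. We claim that
$$\mathbb E\max_\Pi\Big|\frac1p\sum_l\|\Pi u_l\|_2^2-\|\Pi M\Gamma\|_2^2\Big|\le7\gamma. \tag{4}$$
Replacing $u_l$ by $\mu_{j_l}$ changes $\|\Pi u_l\|_2^2$ by at most $2\|u_l-\mu_{j_l}\|_1$. By (3), this costs $6\gamma$.

After the replacement, the difference in (4) equals $\mathbb E_{(i,i')\sim\pi}X_{ii'}$, where
$$X_{ii'}=\frac1p\sum_l\mu_{j_l}(i)\mu_{j_l}(i')-\frac1n\sum_j\mu_j(i)\mu_j(i').$$
Here $\pi$ picks $i$ uniformly and then picks $i'$ uniformly from the $\Pi$-class of $i$. The relative entropy of $\pi$ with respect to the uniform distribution on pairs is at most $\log k$. By the variational formula for relative entropy, every $\Pi$ and every $\lambda>0$ satisfy
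$$\lambda\,\mathbb E_\pi|X|\le\log k+\log\Big(n^{-2}\sum_{i,i'}e^{\lambda|X_{ii'}|}\Big).$$
The right side does not depend on $\Pi$. By the inequalities of Jensen and Hoeffding, its expectation is at most $\log(2k)+\lambda^2/(2p)$. Optimizing $\lambda$ bounds the remaining error by $\sqrt{2\log(2k)/p}\le\gamma$, which proves (4).

It follows that for every $\Gamma$, some $\Pi\in\mathcal P$ maximizes $\|\Pi M\Gamma\|_2^2$ to within $14\gamma$. Start from a pair of partitions attaining $\|M\|_{[k]}$, and apply this fact first to $M$ and then to $M^\top$. We obtain $\Pi,\Gamma\in\mathcal P$ such that $U=\Pi M\Gamma$ satisfies
$$\|U\|_2^2\ge\|M\|_{[k]}^2-28\gamma .$$

*Step 2: Recovering the rows from a few columns.* Draw new anchors $j_l$ and words $u_l$ for this $\Gamma$. For a row $i$ and a word $z\in D$, set
$$L_i(z)=\|\Gamma z-U_{i\cdot}\|_1,\qquad\hat L_i(z)=\frac1p\sum_l\big|(\Gamma z)(j_l)-(\Pi u_l)(i)\big| .$$
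Let row $i$ of $S$ be $\Gamma z_i$, where $z_i$ minimizes $\hat L_i$ and ties are broken in a fixed order.

Averaging is a contraction in $L^1$, so $\frac1n\sum_i\min_zL_i(z)\le3\gamma$. For the same reason, (3) shows that replacing $(\Pi u_l)(i)$ by $U_{ij_l}$ changes $\hat L_i$ by at most $3\gamma$, uniformly in $z$, on average over $i$ and the anchors. After this replacement, $\hat L_i(z)$ averages $p$ independent variables in $[0,2]$ with mean $L_i(z)$. Hence
$$\mathbb E\,\frac1n\sum_i\max_z|\hat L_i(z)-L_i(z)|\le3\gamma+\sqrt{2\log(2|D|)/p}\le4\gamma .$$
Some choice of anchors therefore gives $\|S-U\|_1\le11\gamma$, and so $\|S-U\|_2^2\le22\gamma$.

The word $z_i$ depends only on the $\Pi$-class of $i$. Thus $S=\Pi S\Gamma$ and $\langle M,S\rangle=\langle U,S\rangle$. We conclude that
$$\|M\|_2^2-\|M-S\|_2^2=\|U\|_2^2-\|U-S\|_2^2\ge\|M\|_{[k]}^2-50\gamma .$$

Finally, $S$ is determined by $\Pi,\Gamma\in\mathcal P$, the words $u_l$, and the $\Gamma$-classes of the anchors. Let $\mathcal F(D)$ consist of the matrices produced by all such choices. Its size is at most $|D|^{3p}k^p\le\exp(12b^2/\gamma^2)$. ∎

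### 2.4 Using the core links

The core links now only need to choose among short lists.

**Theorem 4 (Few links suffice).** *Let $0<\varepsilon\le1/2$ and $L=(\Lambda k)^2(C/\varepsilon)^{4t+6}$. Suppose that*
$$n\ge L,\qquad N\ge Ln(1+t/\Delta)^t, \tag{5}$$
*and*
$$m\ge C\,t^2(\Lambda k)^{4/t}\varepsilon^{-22}. \tag{6}$$
*There is an estimator $\hat\Theta$, using only the core training links and the numbers of common fringe neighbors of $t$-tuples, such that in every network with $P\le\Lambda Q$,*
$$\Pr\big[\|\hat\Theta-\Theta\|_{[k]}\le\varepsilon\big]\ge1-\varepsilon .$$
*The resulting score has expected regret at most $2\varepsilon$.*

*Proof.* Set $\eta=\varepsilon^2/160$, and build $D_0$ from $\tilde T=\hat T$ by Lemma 2. Apply Lemma 1 with the partition into singletons. By (5), its two bounds sum to at most $\varepsilon\delta/2$. By Markov's inequality, (2) holds with probability at least $1-\varepsilon/2$.

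*The lists.* Let $\tau_0=\lceil1/\eta\rceil$, and let $H\in[0,1]^{n\times n}$ be a $k^{\tau_0}$-group matrix. Every mean of columns of $H$ is within $\eta$ in $L^2$ of an average of $\lceil\eta^{-2}\rceil$ columns, as one sees by sampling them with replacement. The same holds for rows.

Let $D_H$ consist of the differences between a word of $D_0$ and one of these short averages. Under (2), $D_H$ $3\eta$-covers $\Theta-H$. Since $H$ has at most $k^{\tau_0}$ distinct rows and columns, and $\log k\le tk^{2/t}$,
$$\log|D_H|\le Ct(\Lambda k)^{2/t}\eta^{-3}.$$
Lemma 3 with $\gamma=3\eta$ gives a list $\mathcal F_H$ with $\log|\mathcal F_H|\le Ct^2(\Lambda k)^{4/t}\eta^{-8}$.

*The algorithm.* Let $Y$ be the adjacency matrix of the core divided by $\rho$. Start with $H=0$. In each round, choose $S\in\mathcal F_H$ to maximize the empirical gain
$$2\langle Y-H,S\rangle-\|S\|_2^2 .$$
If this is less than $5\eta$, stop. Otherwise, replace $H$ by $H+S$, clipped to $[0,1]$. Stop in any case after $\tau_0$ updates, and output $\hat\Theta=H$. After $\tau$ updates, $H$ is $k^\tau$-group, so the lists are always defined.

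*The analysis.* Let $\mathcal S$ be the union of the lists $\mathcal F_H$ over all $H$ reachable by any sequence of fewer than $\tau_0$ updates. This set depends only on the fringe links, and
$$\log|\mathcal S|\le Ct^2(\Lambda k)^{4/t}\eta^{-9}.$$
Condition on the types and the fringe links. For fixed $S$, the quantity $\langle Y-\Theta,S\rangle$ differs by at most $1/n\le\eta$ from
$$\frac1m\sum_{i<j}(A_{ij}-\rho\Theta_{ij})\,\frac{S_{ij}+S_{ji}}2 .$$
The summands are independent, centered, and bounded by $1$, and their variances total at most $m$. Bernstein's inequality gives
$$\Pr\big[|\langle Y-\Theta,S\rangle|>2\eta\big]\le2e^{-\eta^2m/3}.$$
By (6), with probability at least $1-\varepsilon/2$ this deviation occurs for no $S\in\mathcal S$.

Suppose that this event and (2) both hold. Every empirical gain is then within $4\eta$ of the true gain $\|\Theta-H\|_2^2-\|\Theta-H-S\|_2^2$. Clipping only moves $H$ closer to $\Theta$, so each update lowers $\|\Theta-H\|_2^2$ by at least $\eta$. If there are $\tau_0$ updates, then $H=\Theta$. If the algorithm stops earlier, every true gain is below $9\eta$, and Lemma 3 gives
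$$\|\Theta-H\|_{[k]}^2\le9\eta+150\eta<\varepsilon^2 .$$
The regret bound follows from (1). ∎

Irrelevant fringe nodes do limited harm to this predictor. Suppose that only an $\alpha$ fraction of the fringe distribution comes from $Q$, and the rest consists of arbitrary types. Then $\Lambda$ becomes $\Lambda/\alpha$, and the requirement (6) grows by the factor $\alpha^{-4/t}$.

**Corollary 5 (Logarithmically many links).** *Let $t=2\lceil\log(\Lambda k)\rceil$ and assume (5).*

*(a) If $m\ge C\log^2(\Lambda k)\,\varepsilon^{-22}$, the expected regret is at most $2\varepsilon$.*

*(b) Suppose also that $\Omega$ lies in the unit ball of $\mathbb R^d$, that $W$ is $1$-Lipschitz in each argument, and that $k=\lceil(3/\varepsilon)^d\rceil$. Then the expected regret against the best of all scores is at most $4\varepsilon$.*

*Proof.* Part (a) holds because $(\Lambda k)^{4/t}\le e^2$. For (b), rounding the types to an $\varepsilon$-net gives a $k$-group matrix $U$ within $2\varepsilon$ of $\Theta$ in every entry. For independent uniform pairs $e,e'$,
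$$\langle U,r_s\rangle=\tfrac12\mathbb E\big[(U_e-U_{e'})\,\mathrm{sgn}(s(e)-s(e'))\big],$$
which is maximized by $s=U$. Hence $\langle\Theta,r_s\rangle\le\langle\Theta,r_U\rangle+4\varepsilon$ for every score $s$. ∎

For fixed $\varepsilon$ and $\Lambda$, a latent space of dimension $d$ thus needs only $O(d^2)$ core links. The exponential cost of the dimension moves to the sizes of the core and fringe in (5).

## 3 Random graph model analysis

We now show that the remaining links are necessary. In this section, $k$, $t$, and $m$ are fixed, $n\to\infty$, and $\rho=2m/n^2$. All of our hard networks have $P=Q$ and $\theta\to1/2$.

**Limited access to the fringe.** We say that a predictor is *limited to order $t+1$* in either of two situations.

1. It sees the core training links, and its only information about the fringe is the list of numbers $\mathbb E_y\prod_{i\in I}W(x_i,y)$ for $|I|\le t+1$. These are the limits of the normalized common neighbor counts as $N\to\infty$.
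2. It sees the entire training graph, but $N\Delta^{t+2}\to0$. With high probability, no fringe node then has $t+2$ links.

For $t=2$, the first situation includes the large-fringe limits of the common neighbors and Jaccard scores.

**Hidden families.** Let $\Omega$ be finite and let $P$ have full support. We take $W_\sigma=(1+Z_\sigma)/2$, where $\sigma$ is a random parameter and each $Z_\sigma:\Omega^2\to[-1,1]$ is symmetric with mean zero under $P^2$. The family is *hidden at order $j$* if
$$\mathbb E_{y\sim P}\prod_{l=1}^{j'}Z_\sigma(\omega_l,y)$$
does not depend on $\sigma$, for all $j'\le j$ and all $\omega_1,\dots,\omega_{j'}\in\Omega$. Fix a division of $\Omega$ into at most $k$ groups, and let $\bar Z_\sigma$ be the average of $Z_\sigma$ over each pair of groups.

**Lemma 6 (Hidden families are hard).** *Suppose that the family is hidden at order $t+1$, and that for all $g:\Omega^2\to[-1,1]$ and $\lambda>0$,*
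$$\mathbb E_\sigma\exp\big(\lambda\,\mathbb E_{P^2}[Z_\sigma g]\big)\le2e^{\lambda^2V/2}. \tag{7}$$
*Then every predictor limited to order $t+1$ has expected regret, averaged over $\sigma$, at least*
$$\tfrac18\,\mathbb E_\sigma\mathbb E_{P^2}|\bar Z_\sigma|-\tfrac12\sqrt{2V(m+1)}-o(1).$$
*If the family is hidden at every order, this holds for every predictor and all $N$ and $\varphi$.*

*Proof.* Reveal the core types to the predictor. We first remove the dependence of the fringe on $\sigma$. Expanding products shows that the moments of $W_\sigma$ up to order $t+1$ do not depend on $\sigma$, which settles the first situation.

In the second situation, a fringe node has neighborhood $I$ with probability
$$\sum_{J\supseteq I}(-1)^{|J\setminus I|}\varphi^{|J|}\,\mathbb E_y\prod_{i\in J}W_\sigma(x_i,y).$$
Only terms with $|J|\ge t+2$ depend on $\sigma$. For $\Delta\le1$, the laws of the whole fringe under two values of $\sigma$ differ in total variation by at most
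$$N\sum_{j\ge t+2}\frac{(2\Delta)^j}{j!}\le e^2N\Delta^{t+2}=o(1).$$
At a cost of $o(1)$, we may therefore generate the fringe from a fixed $\sigma_0$. If the family is hidden at every order, this costs nothing.

Now only the core links carry information about $\sigma$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\mathrm{Ber}(\rho\Theta_{ij})\,\|\,\mathrm{Ber}(\rho/2))\le\rho$. So the mutual information between $\sigma$ and everything the predictor sees is at most $m$.

Let $Z$ be the matrix $(Z_\sigma(x_i,x_j))$, and define
$$g(\omega,\omega')=\frac1{2n^2P(\omega)P(\omega')}\sum_{i,j:\;x_i=\omega,\;x_j=\omega'}r_{\hat s}(i,j).$$
Then $\langle Z,r_{\hat s}\rangle=2\,\mathbb E_{P^2}[Z_\sigma g]$. By the law of large numbers, $|g|\le1$ with probability $1-o(1)$. Replace $g$ by zero when this fails. The variational formula for relative entropy and (7) give
$$\lambda\,\mathbb E\,\mathbb E_{P^2}[Z_\sigma g]\le m+\log2+\lambda^2V/2 .$$
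Optimizing $\lambda$ yields $\mathbb E\langle Z,r_{\hat s}\rangle\le2\sqrt{2V(m+1)}+o(1)$.

For comparison, take the $k$-group score $s(i,j)=\mathbf 1[\bar Z_\sigma(x_i,x_j)>0]$. Here $r_s$ is $s$ minus its mean. Since $Z_\sigma$ has mean zero, $\langle Z,r_s\rangle\to\frac12\mathbb E_{P^2}|\bar Z_\sigma|$. Every matrix $r_s$ has mean zero, so the regret is at least $\frac14(\langle Z,r_s\rangle-\langle Z,r_{\hat s}\rangle)$. ∎

Both of our models use a standard construction from BCH codes [1]. For every $q$, there is a distribution $\mathcal A_q$ on at most $2(2q)^{t/2}$ vectors in $\{\pm1\}^q$ whose coordinates are uniform and $(t+1)$-wise independent.

### 3.1 Masked block models

In our first model, each node belongs to one of $q$ blocks and carries a mask of signs. The masks conceal from the fringe how the blocks relate to one another.

**Theorem 7 (Constant regret).** *Let $k$ be sufficiently large in terms of $t$. In each of the following cases, for all large $n$, the predictor has expected regret at least $1/20$ in some network:*

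*(a) the predictor is limited to order $t+1$, and $m\le c\,k^{4/(t+2)}$;*

*(b) the predictor, $N$, and $\varphi$ are arbitrary, and $m\le c\log^2k$.*

*Proof.* A type is a pair $(i,a)$, where $i\in[q]$ is uniform and $a\sim\mathcal A_q$ is independent of $i$. Each type is its own group. Let $\sigma$ be a uniformly random symmetric $q\times q$ sign matrix, and set
$$Z_\sigma\big((i,a),(j,a')\big)=\sigma_{ij}\,a_j\,a'_i .$$
This function is symmetric, has mean zero, and has $|\bar Z_\sigma|=1$.

Consider at most $t+1$ types $(i_l,a^{(l)})$. Their product against $(j,a')$ is $\prod_l\sigma_{i_lj}\,a^{(l)}_j\,a'_{i_l}$. Its mean over $a'$ vanishes unless every value occurs an even number of times among the $i_l$. In that case $\prod_l\sigma_{i_lj}=1$. So the family is hidden at order $t+1$.

The quantity $\mathbb E_{P^2}[Z_\sigma g]$ is linear in the independent signs $\sigma_{ij}$ with $i\le j$. Its coefficients have size at most $2/q^2$ off the diagonal and $1/q^2$ on it. Hence (7) holds with $V=2/q^2$. Lemma 6 gives regret at least
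$$\tfrac18-\sqrt{m+1}/q-o(1),$$
which exceeds $1/20$ for large $n$ when $m+1\le q^2/256$.

For (a), take $q=\lfloor k^{2/(t+2)}/2\rfloor$. There are at most $(2q)^{t/2+1}\le k$ types. For (b), let $a$ be uniform on $\{\pm1\}^q$, so that the family is hidden at every order. Taking $q=\lfloor\frac12\log_2k\rfloor$ gives $q2^q\le k$ types. ∎

Together with Corollary 5, part (b) shows that a sufficiently large fringe leaves a requirement of $\Theta(\log^2k)$ links, for fixed $\Lambda$ and any fixed target regret below $1/20$.

### 3.2 Rotated dot-product models

The masked model spends a factor $q$ of its groups on the block index. To reach the exponent $4/t$, we hide a rotation instead. This requires latent vectors with rotation-invariant low moments. Sign vectors alone do not have them, so we add variation within each group to correct the moments.

**Theorem 8 (The exponent is sharp).** *Let $k$ be sufficiently large in terms of $t$, and let $m\le c_tk^{4/t}$. For all large $n$, every predictor limited to order $t+1$ has expected regret at least $c_t/\sqrt{\log k}$ in some network.*

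*Proof.* Let $q=\lfloor(k/4)^{2/t}/2\rfloor$.

*Matching Gaussian moments.* We first find a constant $\kappa$ and a finitely supported variable $\xi_0$, both depending only on $t$, such that $\xi_0$ plus an independent uniform sign has the first $t+1$ moments of $\mathcal N(0,\kappa^2)$.

For $j\le t+1$, this prescribes the $j$th cumulant of $\xi_0/\kappa$. It must equal that of $\mathcal N(0,1)$ minus $\kappa^{-j}$ times that of a sign. As $\kappa\to\infty$, the prescribed moments therefore converge to those of $\mathcal N(0,1)$. The Gaussian moment vector lies in the interior of the convex hull of the curve $(z,z^2,\dots,z^{t+1})$, because a nonzero nonnegative polynomial has positive Gaussian mean. So $\xi_0$ exists for large $\kappa$.

By Carathéodory's theorem, there is a random vector $\xi$ supported on at most $(q+1)^{t+1}$ points of $(\operatorname{supp}\xi_0)^q$ whose mixed moments up to degree $t+1$ match those of $q$ independent copies of $\xi_0$. Let $a\sim\mathcal A_q$ be independent of $\xi$. Then $u=a+\xi$ has the moments of $\mathcal N(0,\kappa^2I_q)$ up to degree $t+1$. Its coordinates are bounded by a constant $B$ depending only on $t$.

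*The network.* A type consists of $a$, $\xi$, and an independent uniform *side* in $\{1,2\}$. Its group consists of $a$ and the side, so there are at most $4(2q)^{t/2}\le k$ groups. Let $\sigma\in SO(q)$. Put $Z_\sigma=0$ between types on the same side. Between $u$ on side 1 and $u'$ on side 2, in either order, put
$$Z_\sigma=\zeta\,\frac{u^\top\sigma u'}{\sqrt q},\qquad\text{where}\quad\zeta=\frac1{B^2\sqrt{2\log(4|\Omega|^2)}}\ge\frac{c_t}{\sqrt{\log k}} .$$
A coordinate of a uniform unit vector in $\mathbb R^q$ exceeds $z$ in absolute value with probability at most $2e^{-qz^2/2}$. By a union bound, a Haar-random $\sigma$ has $|Z_\sigma|\le1$ everywhere with probability at least $1/2$. We draw $\sigma$ from Haar measure conditioned on this event. Each $Z_\sigma$ has mean zero.

*The family is hidden.* Consider at most $t+1$ types. If they include both sides, their product against any $y$ is zero. If they all lie on side 1, the mean of the product is a fixed multiple of $\mathbb E_{u'}\prod_lu_l^\top\sigma u'$. We may replace $u'$ by a Gaussian vector, and then rotation invariance removes $\sigma$. The same argument applies to side 2.

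*Checking (7).* We have $\mathbb E_{P^2}[Z_\sigma g]=\sum_{i,j}\sigma_{ij}G_{ij}$ for a matrix $G$ that does not depend on $\sigma$. The functions $u_iu'_j/\kappa^2$ are orthonormal, so Bessel's inequality gives $\sum_{i,j}G_{ij}^2\le\zeta^2\kappa^4/(4q)$.

Under Haar measure on $SO(q)$, a function that is $1$-Lipschitz in the Frobenius norm is subgaussian about its mean, with variance proxy $C/q$ [16, Chapter 5]. Our linear function has mean zero, and the conditioning costs a factor of at most $2$. Thus (7) holds with $V=C_t\zeta^2/q^2$.

*The benchmark.* On pairs from opposite sides, $\bar Z_\sigma=\zeta X$ with $X=a^\top\sigma a'/\sqrt q$. Pairwise independence gives $\mathbb EX^2=1$ for each $\sigma$. Under Haar measure, $X$ is $\sqrt q$ times a coordinate of a uniform unit vector, so $\mathbb EX^4\le3$. After conditioning, $\mathbb EX^4\le6$. Hölder's inequality then gives $\mathbb E|X|\ge1/\sqrt6$, and so $\mathbb E|\bar Z_\sigma|\ge\zeta/(2\sqrt6)$.

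By Lemma 6, the regret is at least
$$\zeta/40-C_t\,\zeta\sqrt{m+1}/q-o(1).$$
This exceeds $\zeta/80$ for large $n$ when $m+1\le c_tq^2$. ∎

Consequently, no bound of the form $k^{\alpha}\,\mathrm{poly}(1/\varepsilon)$ with $\alpha<4/t$ holds for predictors limited to order $t+1$. In particular, expected counts for pairs and triples cannot improve the exponent in the $k^2$ baseline.

## 4 The amount of fringe

We return to performance as a function of the amount of fringe. When $\Delta\le1$, the expected number of fringe nodes with $j$ links is at most $N\Delta^j$. Condition (5) asks that $N\Delta^t$ grow linearly with $n$. We now show that this is needed only for pairs.

**Theorem 9 (The best-connected nodes set the exponent).** *Fix $t,k,\Lambda,m$, and $0<\varepsilon\le1/2$. Let $n\to\infty$ with*
$$\Delta\le1,\qquad N\Delta^2/n\to\infty,\qquad N\Delta^t\to\infty .$$

*(a) If $m$ satisfies (6), then for all large $n$ some predictor has expected regret at most $2\varepsilon$ in every network with $P\le\Lambda Q$.*

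*(b) If also $N\Delta^{t+2}\to0$, $k$ is sufficiently large in terms of $t$, and $m\le c_tk^{4/t}$, then for all large $n$ every predictor has expected regret at least $c_t/\sqrt{\log k}$ in some network.*

*Proof.* Part (b) is Theorem 8. For (a), the proof of Theorem 4 used (5) only to obtain (2) and $1/n\le\eta$. In view of Lemma 1(b), it suffices to compute from the fringe a tensor $\tilde T$ with $\|\tilde T-T_Q\|_\square\le\delta$ with probability $1-o(1)$. All estimates below are uniform over networks.

Split the fringe into two halves, and let $G=\mathbb E_{y\sim Q}\,w(y)^{\otimes2}$. By Lemma 1(a) at order 2, the normalized pair counts of the first half converge to $G$ in $\|\cdot\|_\square$, in probability. So does the symmetric matrix $G'\in[0,1]^{n\times n}$ closest to these counts.

Put $\alpha=(\delta/4t)^2$. The weak regularity lemma [9] gives a partition $\Pi$ with at most $2^{C/\alpha^2}$ classes such that $\|G'-\Pi G'\Pi\|_\square\le\alpha$. For $v\in[-1,1]^n$, the vector $v-\Pi v$ has entries in $[-2,2]$ and is annihilated by $\Pi$. Therefore
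$$\mathbb E_{y\sim Q}\langle w(y),v-\Pi v\rangle^2\le4\alpha+4\|G-G'\|_\square .$$
Replacing the $t$ test vectors by their projections one at a time gives, in probability,
$$\|T_Q-\Pi^{\otimes t}T_Q\|_\square\le t\sqrt{4\alpha+4\|G-G'\|_\square}=\delta/2+o(1).$$

Let $\tilde T=\Pi^{\otimes t}\hat T$, with $\hat T$ computed from the second half. Given the core types, this half is independent of $\Pi$. The number of classes of $\Pi$ is bounded and $N\Delta^t\to\infty$. Lemma 1(a) thus shows that $\|\tilde T-\Pi^{\otimes t}T_Q\|_\square\to0$ in probability. ∎

For example, suppose that all links are equally sparse, so that $\varphi=\rho=2m/n^2$, and let $N=\lfloor n^\beta\rfloor$. The conditions on $N$ in both parts hold when $\max\{3,t\}<\beta<t+2$. The optimal exponent of $k$, among bounds polynomial in $1/\varepsilon$, is then $2$ for $3<\beta<4$. It is $1$ for $4<\beta<6$ and $2/3$ for $6<\beta<8$, and it drops again at every even integer.

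## 5 Discussion

The core-fringe problem and the accuracy measure come from Benson and Kleinberg [2], and Sarkar, Chakrabarti, and Moore [17] justify common neighbors in latent space models. Work on egocentric sampling [5, 19] uses the same pattern of observations, but predicts links among the unmeasured nodes under low-rank assumptions. Estimation rates are known for block models without a fringe [10, 14] and for bipartite graphs [8], and one side of an unbalanced bipartite graph can be clustered even when the other cannot [3, 4]. The bipartite results describe the core-fringe links. Our question is how much of that information transfers to links inside the core.

The closest technical precedent is due to Diakonikolas and Kane [7]. They use moments of order $2d$ to cover the parameters of a $k$-component mixture by $(k/\varepsilon)^{O_d(k^{1/d})}$ points, and they identify rotation-invariant moments as the obstacle for such methods. Lemma 2 obtains the same exponent of $k$ with a worse dependence on accuracy. It applies to every large subset of an arbitrary distribution, which is what lets us drop the block model assumption. The set $K$ in its proof is a dilate of an $L_t$ centroid body [15].

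Lemma 3 uses exhaustive sampling as in property testing [11]. Its second step resembles the decoding of tensor codes from a small advice string by Gopalan, Guruswami, and Raghavendra [12]. Related covering results hold for classes whose rows and columns have bounded VC dimension [6, 13]. The iteration in Theorem 4 is the energy argument of Frieze and Kannan [9].

Several questions remain. At constant regret, our bounds leave the exponent between $4/(t+2)$ and $4/t$. We have not optimized the dependence on $\varepsilon$ or the sizes in (5). Our predictor searches exhaustively, and we do not know how much of the saving a polynomial-time algorithm can achieve.
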